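\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\mt}[1]{\mathbf{#1}}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\title{Output-sensitive computation of minimal interpolation bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the shifted Popov basis of the polynomial relations
between $m$ vectors of size $\sigma$, when the variable acts through a Jordan
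matrix whose blocks are grouped by eigenvalue. This covers Hermite-Pad\'e
approximation, M-Pad\'e approximation and constrained multivariate
interpolation. Jeannerod, Neiger, Schost and Villard solved this problem in
$m^{\omega-1}\sigma$ field operations up to logarithmic factors, where
$\omega>2$ is a feasible exponent for matrix multiplication.

We give a deterministic algorithm which, for any shift, uses
$O(m\sigma k^{\omega-2}+m\M(\sigma)\log(2\sigma)\log(2k))$ field operations.
Here $\M$ is the cost of polynomial multiplication, and $k\le\min(m,\sigma)$ is
the number of nontrivial columns of the output, which is not known in advance.
In positive characteristic, some precomputed constants are used. The saving is
polynomial when $k$ is polynomially smaller than $\min(m,\sigma)$, and the first
term has no logarithmic factor even when $k=m$. A second algorithm uses
rectangular matrix multiplication. Over infinite fields, and in the model of
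algebraic computation trees, we prove that its exponent is optimal for every
fixed ratio $\log m/\log k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context}

Many approximation and interpolation questions ask for polynomials
$p_1,\dots,p_m$ of small degree subject to $\sigma$ linear conditions. In
\emph{Hermite-Pad\'e approximation}, the conditions say that $X^\sigma$ divides
$p_1f_1+\dots+p_mf_m$ for given power series $f_i$. In \emph{bivariate
interpolation}, they say that $p_1+p_2Y+\dots+p_mY^{m-1}$ vanishes at given
points. In both cases the solutions form a module, and one wants a basis of it
which is minimal for given degree weights, called a shift.

Jeannerod, Neiger, Schost and Villard~\cite{JNSV17} treated these questions
together, in the framework of~\cite{VBB92,BL00}. For $m\le\sigma$ and shifts of
moderate size, their algorithm costs $m^{\omega-1}\sigma$ up to logarithmic
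factors. They later removed the restriction on the shift~\cite{JNSV16}.

These bounds leave room for improvement in two respects. First, they exceed the
cost of one product of $m\times m$ matrices of degree $\sigma/m$ by several
logarithmic factors. Second, they do not decrease when the basis is simple. By
comparison, the left nullspace of an $m\times\sigma$ constant matrix of rank $k$
can be found in $O(m\sigma k^{\omega-2})$ operations~\cite{JPS13}. We show that
this bound extends to interpolation bases, up to an additive term which is
quasi-linear in the input size.

\subsection{Interpolation bases in Popov form}

Let $\K$ be a field and $\mt J\in\K^{\sigma\times\sigma}$. Vectors are rows, and
$p\in\K[X]$ acts on $\mt e\in\K^\sigma$ by $p\cdot\mt e=\mt e\,p(\mt J)$. For
$\mt E\in\K^{m\times\sigma}$ with rows $\mt e_i$ and $\mt p\in\K[X]^m$, let
$\mt p\cdot\mt E=\sum_ip_i\cdot\mt e_i$. The \emph{interpolants} for
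$(\mt E,\mt J)$ are the vectors $\mt p$ with $\mt p\cdot\mt E=0$; they form a
$\K[X]$-module of rank $m$.

For an integer tuple $s$, we write $|s|$ for the sum of its entries and $\mt X^s$
for $\diag(X^{s_i})$. The degree of a vector or matrix is the largest degree of
its entries. Given a \emph{shift} $s\in\Z^m$, the $s$-degree of $\mt p$ is
$\deg(\mt p\mt X^s)$. If the rows of a square matrix $\mt R$ have $s$-degrees
$t_1,\dots,t_m$, its \emph{$s$-leading matrix} is the coefficient of $X^0$ in
$\mt X^{-t}\mt R\mt X^s$. When that matrix is invertible, $\mt R$ is
\emph{$s$-reduced}. An $s$-reduced basis of the interpolants is called
\emph{$s$-minimal}.

Let $\mt u_1,\dots,\mt u_m$ be the unit vectors. We order the \emph{monomials}
$X^a\mt u_i$ by comparing the pairs $(a+s_i,i)$ lexicographically. If the largest
monomial in $\mt p\neq0$ is $X^a\mt u_i$, then $i$ is the \emph{$s$-pivot index}
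of $\mt p$.

\begin{definition}
Let $\cM\subseteq\K[X]^m$ be a module of rank $m$. A monomial is \emph{standard}
if it is not the largest monomial of any vector in $\cM$. The standard monomials
are the $X^a\mt u_i$ with $a<\delta_i$, for a tuple $\delta$ called the
\emph{$s$-minimal degree} of $\cM$. The \emph{$s$-Popov basis} $\mt P$ of $\cM$
has as its $i$th row the unique vector of $\cM$ which is the sum of
$X^{\delta_i}\mt u_i$ and a $\K$-linear combination of standard monomials.
\end{definition}

This basis is $s$-reduced, its $i$th row has pivot index $i$, and its $i$th
column has degree $\delta_i$. For the module of interpolants, a monomial is
standard exactly when its image in $\K^\sigma$ is outside the span of the images
of the smaller monomials; hence $|\delta|\le\sigma$ \cite[Section~7]{JNSV17}. We
will use three known facts, for which see \cite[Theorem~6.3-13]{Kai80} and
\cite[Lemmas~3.3 and~4.1]{JNSV16}.
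\begin{itemize}
\item[(F1)] If $\mt R$ is $s$-reduced with $s$-degrees $t$, then $\mt q\mt R$ has
$s$-degree $\max_i(\deg q_i+t_i)$. In particular, every basis of the same module
has a row of $s$-degree at least $\max t$.
\item[(F2)] A nonzero $\K[X]$-linear combination of vectors with distinct pivot
indices has one of these as its pivot index. If the rows of a basis of $\cM$ have
distinct pivot indices, their largest monomials are the $X^{\delta_i}\mt u_i$.
\item[(F3)] If $\mt R$ is a $(-\delta)$-reduced basis of $\cM$, with
$(-\delta)$-leading matrix $\mt L$, then $\mt P=\mt L^{-1}\mt R$.
\end{itemize}

\begin{definition}
The \emph{support} of $\delta$ is $\Gamma=\{i:\delta_i>0\}$, and we set
$k=\max(1,\#\Gamma)$.
\end{definition}

The columns of $\mt P$ outside $\Gamma$ are columns of the identity matrix; the
others are called \emph{nontrivial}. For interpolants we have
$k\le\min(m,\sigma)$, and $\#\Gamma=\operatorname{rank}\mt E$ when $\mt J=0$.

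\subsection{Main results}

\begin{problem}[Popov interpolation basis]\label{pb}\mbox{}\\
\emph{Input:} matrices $\mt E\in\K^{m\times\sigma}$ and
$\mt J\in\K^{\sigma\times\sigma}$, and a shift $s\in\Z^m$.\\
\emph{Output:} the $s$-Popov basis of the interpolants for $(\mt E,\mt J)$, given
by $\delta$ and its nontrivial columns.
\end{problem}

As in~\cite{JNSV17}, a Jordan matrix is given in \emph{standard representation}:
a list of its distinct eigenvalues, each with the sorted list of its block sizes.
We say that $\mt J$ is in \emph{Frobenius form} if it is the matrix of
multiplication by $X$ on $\prod_j\K[X]/(\mu_j)$ in the monomial bases, for given
monic nonconstant polynomials $\mu_1,\dots,\mu_n$ with $\mu_{j+1}\mid\mu_j$.

We fix $\K$ and count operations in $\K$ only. The number $\omega\in(2,3]$ is such
that $n\times n$ matrices are multiplied in $O(n^\omega)$ operations, and
$\lg x$ stands for $1+\log_2x$. Polynomials of degree at most $d$ are multiplied
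in $\M(d)$ operations, where $\M(d)/d$ is nondecreasing, $\M(2d)\in O(\M(d))$ and
$\M(d)\ge d\lg d$. One may take $\M(d)\in O(d\lg d\,\lg\lg d)$~\cite{CK91}; the
notation $\sO$ assumes this choice and hides powers of $\lg\sigma$. In positive
characteristic, our polynomial matrix products use constants from the prime field
which depend only on the degree. We regard them as given; see
Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Suppose that $\mt J$ is a Jordan matrix in standard representation, or is in
Frobenius form. For all $m$, $\sigma$ and $s$, Problem~\ref{pb} can be solved
deterministically, without knowing $k$ in advance, using
\[
O\big(m\sigma k^{\omega-2}+m\,\M(\sigma)\lg\sigma\,\lg k\big)
\]
operations in $\K$.
\end{theorem}

In particular the cost is always
$O(m^{\omega-1}\sigma+m\M(\sigma)\lg\sigma\lg m)$. With $\M$ as in~\cite{CK91},
the bound is simply $O(m\sigma k^{\omega-2})$ once $k\ge(\lg\sigma)^c$ for a fixed
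$c>2/(\omega-2)$.

The first term is the cost of $\sigma/k$ products of an $m\times k$ matrix by a
$k\times k$ matrix, done by square blocks. Our second result shows that these
products govern the complexity of the problem. For $a\ge1$, let $\omega_a$ be the
infimum of the numbers $w$ such that a $\lceil N^a\rceil\times N$ matrix and an
$N\times N$ matrix over $\K$ can be multiplied in $O(N^w)$ operations.

\begin{theorem}\label{thm:rect}
Fix $a\ge1$ and $\epsilon>0$. For integers $6\le\kappa\le\sigma$, consider the
instances of Problem~\ref{pb} with $m=\lceil\kappa^a\rceil$, $k\le\kappa$, and
$\mt J$ a Jordan matrix in standard representation.
\begin{itemize}
\item[(i)] They can be solved deterministically using
$\sO(\sigma\kappa^{\omega_a-1+\epsilon})$ operations in $\K$.
\item[(ii)] If $\K$ is infinite, any algebraic computation tree with equality
tests which solves them performs $\Omega(\sigma\kappa^{\omega_a-1})$
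multiplications and divisions on some input. This already holds for one fixed
diagonal matrix $\mt J$ and one fixed shift.
\end{itemize}
\end{theorem}

Since $\omega_a-a$ tends to $1$ as $a$ grows~\cite{LR83}, the factor
$k^{\omega-2}$ of Theorem~\ref{thm:main} becomes an arbitrarily small power of
$k$ when $m$ is a large enough power of $k$.

These results are asymptotic: the constants in Section~\ref{sec:red} are very
large. We do not claim that the second term in Theorem~\ref{thm:main} is optimal,
and we do not treat dense matrices $\mt J$, which are the subject of
\cite[Theorem~1.4]{JNSV17}.

\subsection{Overview of the approach}

The algorithms of~\cite{BL94,GJV03,JNSV17,JNSV16} cut the conditions into two
halves. All levels of this recursion cost about the same, which yields a factor
$\log(\sigma/m)$. To prove Theorem~\ref{thm:main} we use recursions which decrease
the matrix dimension, so that their matrix multiplication costs decrease
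geometrically.

In Section~\ref{sec:main} we scan the vectors by increasing shift, so that at most
$2k$ of them are handled at a time. A recursion on subsets of the vectors then
provides upper bounds on $\delta$; bounds obtained from a subset are also used for
Krylov bases in~\cite{NPV24}. In Section~\ref{sec:bounds} these bounds allow us to
balance the degrees by partial linearization, as is done
in~\cite{Sto06,JNSV16,JNV20}.

In Section~\ref{sec:shift} we replace an arbitrary shift by shifts of small
amplitude. We show that the Popov basis for a truncated shift has two diagonal
blocks which can be processed independently. A related recursion, which looks for
gaps in the shift, appears in~\cite{Nei16}.

What remains is the reduction of a triangular polynomial matrix, done in
Section~\ref{sec:red} by recursive calls on overlapping blocks. This scheme comes
from the reduction of Euclidean lattices~\cite{NS16,KEF21,RH23}, and our potential
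function is the analogue of the one in~\cite{LLL82}. In that setting, Kirchner,
Espitau and Fouque~\cite{KEF21} reach nearly the cost of matrix multiplication
under heuristic assumptions. Over $\K[X]$ we prove a worst-case bound, by using the
sweeps over blocks only to separate large degrees from small ones.

Theorem~\ref{thm:rect} is proved in Section~\ref{sec:rect}. There we return to the
recursion of~\cite{JNSV16}, with new residual and recombination steps.

\section{Applications and comparison with earlier work}\label{sec:app}

\subsection{M-Pad\'e approximation}

For a Jordan matrix, Problem~\ref{pb} is the vector M-Pad\'e problem
of~\cite{VBB92}. Let $\sigma\ge2m$ and $\xi=|s-\min s|$. The main theorem
of~\cite{JNSV17} (Theorem~1.5 there) gives an $s$-minimal basis in
\[
O\big(m^{\omega-1}\M(\sigma)\log(\sigma)\log(\sigma/m)
+m^{\omega-1}\M(\xi)\log(\xi/m)\big)
\]
operations. For arbitrary shifts, the best bound we know of in the literature is
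\[
O\big(m^{\omega-1}\M(\sigma)\log(\sigma)\log(\sigma/m)^2\big),
\]
from \cite[Theorem~1.3]{JNSV16}, where the output is in Popov form. The bound of
Theorem~\ref{thm:main} never exceeds either of these, up to a constant. When its
first term dominates, it is smaller than the last one by the factor
\[
(m/k)^{\omega-2}\cdot\frac{\M(\sigma)}{\sigma}\,\log(\sigma)\log(\sigma/m)^2 .
\]
For bounded $m$ it is $O(\M(\sigma)\lg\sigma)$, the cost of a fast gcd.

Moduli that do not split into known linear factors are handled
in~\cite{Nei16,NV17} in $\sO(m^{\omega-1}\sigma)$ operations when there are $O(m)$
of them. Theorem~\ref{thm:main} accepts any number of such moduli, provided they
form a divisibility chain. M-Pad\'e approximation is also the main tool in the
recent deterministic structured solvers of~\cite{KN26}.

\subsection{Hermite-Pad\'e approximation}

Here $\mt J$ is nilpotent, and fewer logarithmic factors were needed. Let
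$\mathsf{MM}(m,d)$ be the cost of multiplying $m\times m$ matrices of degree $d$.
For $O(m)$ blocks of size $d$, the algorithm of~\cite{GJV03} costs
$O(\mathsf{MM}(m,d)\log d)$. Fewer and longer blocks are treated in~\cite{ZL12}
under restrictions on the shift. For arbitrary blocks and shifts,
\cite[Theorem~1.1]{JNV20} gives
$O(\mathsf{MM}(m,\sigma/m)\log(\sigma/m)^2+m^{\omega-1}\sigma\log m)$. In all these
bounds a logarithm multiplies the cost of a matrix product, and none of them
depends on $k$.

\subsection{Multivariate interpolation}

The interpolation steps in list-decoding and soft-decoding of Reed-Solomon codes
are reduced to Problem~\ref{pb} in \cite[Section~2]{JNSV17}, as are their
multivariate versions. Theorem~\ref{thm:main} applies to all the resulting
instances. In decoding one should expect $k$ to be close to $m$, so the gain there
is in the logarithmic factors.

\subsection{Bases with few nontrivial columns}

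Spread-out shifts tend to give a small $k$. The shift
$(0,\sigma,\dots,(m-1)\sigma)$ yields the Hermite form. Then $i\in\Gamma$ if and
only if $\mt e_i$ is outside the module generated by $\mt e_1,\dots,\mt e_{i-1}$.
If $\mt J$ has $n$ invariant factors, generic matrices $\mt E$ thus have $k\le n$,
and the cost is $\sO(m\sigma n^{\omega-2})$.

Now let $\mt J$ be cyclic and $s=(0,w,\dots,(m-1)w)$ with $w\ge1$. For generic
$\mt E$, the $\sigma$ smallest monomials are standard. Indeed this is an open
condition, and it holds for $\mt e_i=X^{c_1+\dots+c_{i-1}}\cdot\mt e$, where $\mt e$
is a cyclic vector and $c_i$ counts those monomials in position $i$. It follows
that $wk(k-1)/2\le\sigma$, so $k\le1+\sqrt{2\sigma/w}$ whatever $m$ is. Genericity
only serves here to estimate $k$; the algorithms do not assume it.

\section{The main algorithm}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}, taking one subroutine for granted.

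We first put the input in \emph{modular form}. It then consists of moduli
$\mu_1,\dots,\mu_n$ with $\mu_{j+1}\mid\mu_j$ and $\sum_j\deg\mu_j=\sigma$, and of
$\mt F\in\K[X]^{m\times n}$ whose column $j$ is reduced modulo $\mu_j$. The
interpolants are the vectors $\mt p$ such that $\mu_j$ divides
$(\mt p\mt F)_j$ for all $j$. For a Frobenius form there is nothing to do. A Jordan
block of size $e$ and eigenvalue $x$ represents $\K[X]/((X-x)^e)$ in the basis of
powers of $X-x$. We obtain $\mu_j$ by combining, through Chinese remaindering, the
$j$th largest blocks of all eigenvalues. By \cite[Lemma~6.3]{JNSV17}, converting one
vector in either direction costs $O(\M(\sigma)\lg\sigma)$ operations.

\begin{proposition}\label{prop:bounds}
Consider an instance in modular form with $m\le3\sigma$. Given $\beta\in\Z^m$ with
$\beta\ge\delta$ componentwise and $|\beta|\le2\sigma$, the $s$-Popov basis can be
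computed using $O(m^{\omega-1}\sigma+m\M(\sigma)\lg\sigma)$ operations.
\end{proposition}

The proof is in Section~\ref{sec:bounds}. For $S\subseteq\{1,\dots,m\}$, the
\emph{restriction to $S$} is the instance formed by the vectors and shifts indexed
by $S$, in their original order. We write $\delta^S$ for its minimal degree, and
$\delta_S$ for the subtuple of $\delta$.

\begin{lemma}\label{lem:restr}
\begin{itemize}
\item[(i)] We have $\delta^S\ge\delta_S$.
\item[(ii)] If $S\supseteq\Gamma$, the rows of $\mt P$ indexed by $S$ vanish outside
$S$, and $\mt P_{S,S}$ is the Popov basis of the restriction to $S$.
\item[(iii)] If $S$ is an initial segment for the order of the pairs $(s_i,i)$, the
support of $\delta^S$ is $S\cap\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
An interpolant of the restriction, padded with zeros, is an interpolant. This gives
(i). Row $i$ of $\mt P$ vanishes outside $\Gamma\cup\{i\}$. So if
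$S\supseteq\Gamma$, the rows of $\mt P_{S,S}$ are interpolants of the restriction;
hence $\delta^S=\delta_S$, and (ii) follows. In (iii), for $i\in S$ the monomials
smaller than $\mt u_i$ all have their position in $S$. Thus $\mt u_i$ is standard in
both instances or in neither.
\end{proof}

\begin{algorithm}[\textsc{PopovBasis}]\label{alg:main}\mbox{}\\
\emph{Input:} an instance in modular form.\quad\emph{Output:} its Popov basis.
\begin{enumerate}
\item Sort the indices by increasing $(s_i,i)$, and let $G=\emptyset$.
\item While some index is unvisited, let $B$ consist of the next $\max(1,\#G)$
indices, or of all remaining ones if there are fewer. Run \textsc{PopovRec} on the
restriction to $G\cup B$, and replace $G$ by the support of $\delta^{G\cup B}$.
\item Run \textsc{PopovRec} on the restriction to $G$ if $G\ne\emptyset$. Cut the
complement of $G$ into as few sets $B$ of size at most $\max(1,\#G)$ as possible,
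and run \textsc{PopovRec} on each restriction to $G\cup B$.
\item Return the rows found in Step~3, padded with zeros.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[\textsc{PopovRec}]\label{alg:rec}\mbox{}\\
\emph{Input:} an instance in modular form with $m\le3\sigma$.\quad\emph{Output:} its
Popov basis.
\begin{enumerate}
\item If $m=1$, let $\beta=(\sigma)$. Otherwise, recursively solve the restrictions to
the first $\lfloor m/2\rfloor$ and to the last $\lceil m/2\rceil$ indices, and let
$\beta$ be the concatenation of their minimal degrees.
\item Return the basis given by Proposition~\ref{prop:bounds}.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:rec}
Algorithm~\ref{alg:rec} is correct and uses
$O(m^{\omega-1}\sigma+m\M(\sigma)\lg\sigma\lg m)$ operations.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:restr}(i) gives $\beta\ge\delta$, and each half of $\beta$ has sum at
most $\sigma$. The calls at depth $j$ have at most $\lceil m/2^j\rceil$ vectors each,
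and at most $m$ in total. Together they cost
$O(m\sigma\lceil m/2^j\rceil^{\omega-2}+m\M(\sigma)\lg\sigma)$. We sum over
$0\le j\le\lceil\log_2m\rceil$, using $\omega>2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conversion to modular form is within the claimed bound. Let $S$ be the set of
visited indices in Step~2 of Algorithm~\ref{alg:main}. We claim that
$G=S\cap\Gamma$ throughout. By Lemma~\ref{lem:restr}(iii), the support of
$\delta^{S\cup B}$ is $(S\cup B)\cap\Gamma$, which by induction lies in $G\cup B$.
Lemma~\ref{lem:restr}(ii), applied to the restriction to $S\cup B$, shows that
$\delta^{G\cup B}$ has the same support. This proves the claim. Hence $G=\Gamma$ in
Step~3, and the output is correct by Lemma~\ref{lem:restr}(ii).

A call made when $\max(1,\#G)=r$ involves at most $2r\le2k\le2\sigma$ vectors. By
Lemma~\ref{lem:rec} it costs $O(r(\sigma k^{\omega-2}+\M(\sigma)\lg\sigma\lg k))$.
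The values of $r$ over all calls add up to $O(m)$.
\end{proof}

\section{Computing the basis from degree bounds}\label{sec:bounds}

In this section we prove Proposition~\ref{prop:bounds}. We use the cost function
\[
\C(n,d)=n^\omega d+n^2\M(d)\lg(nd).
\]
The ratio $\C(n,d)/(n^2d)$ is nondecreasing in $n$ and $d$. Multiplying $n$ or $d$ by
a constant changes $\C(n,d)$ by at most a constant factor.

A square polynomial matrix is \emph{normalized} if its diagonal entries are monic and
each has larger degree than the other entries of its column. Popov bases and their
principal submatrices are normalized. For a normalized $\mt M\in\K[X]^{n\times n}$
and $\mt F\in\K[X]^{m\times n}$, let
\[
\cR(\mt F,\mt M)=\{\mt p\in\K[X]^m:\ \mt p\mt F\mt M^{-1}\text{ is polynomial}\}.
\]
The next two results are proved in Section~\ref{sec:shift}. In both, $d\ge1$ is given.

\begin{proposition}\label{prop:rel}
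Suppose that $\mt F$ and $\mt M$ have degree at most $d$, that $\cR(\mt F,\mt M)$ has
a basis of degree at most $d$, and that $\max s-\min s\le d$. Then the $s$-Popov basis
of $\cR(\mt F,\mt M)$ can be computed using $O(\C(m+n,d))$ operations.
\end{proposition}

\begin{proposition}\label{prop:shift}
Let $\cM\subseteq\K[X]^m$ be given by a normalized basis of degree at most $3d$, and
let $s\in\Z^m$ be any shift for which the $s$-minimal degree of $\cM$ has entries at
most $d$. Then the $s$-Popov basis of $\cM$ can be computed using $O(\C(m,d))$
operations.
\end{proposition}

We first deal with the moduli, which may be numerous and of very different degrees.
As in the nilpotent case \cite[Section~4]{JNV20}, the small ones are processed first.

\begin{lemma}\label{lem:moduli}
Let $d=\lceil\sigma/m\rceil$. Consider an instance in modular form with at most $3m$
vectors, whose module of interpolants has a basis of degree at most $d$. Its Popov
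basis for the zero shift has degree at most $d$ and can be computed using
$O(\C(m,d))$ operations.
\end{lemma}

\begin{proof}
The degree bound follows from (F1). Cut the list of moduli into groups of $m$
consecutive ones, numbered $b=0,1,\dots$; the last group may be shorter. Let
$\mt F_b$ be the corresponding columns of $\mt F$, let $\mt M_b$ be the diagonal
matrix of these moduli, and let $d_b=\deg\mu_{bm+1}$. For $b\ge1$, the degrees in
group $b-1$ add up to at least $md_b$. Hence
\begin{equation}\label{eq:groups}
d_1+d_2+\cdots\le\sigma/m\le d .
\end{equation}
Let $\cM_b$ be the module defined by the groups $b,b+1,\dots$, and let $\mt B_b$ be
its Popov basis for the zero shift; past the last group, $\mt B_b=\mt I$. We have
\[
\cM_b=\cR\big([\,\mt I\mid\mt F_b\,],\ \diag(\mt B_{b+1},\mt M_b)\big).
\]
By divisibility, $\cM_b$ contains all the vectors $\mu_{bm+1}\mt u_i$, so
$\deg\mt B_b\le d_b$. Proposition~\ref{prop:rel} thus gives $\mt B_b$ from
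$\mt B_{b+1}$ in $O(\C(m,d_b))$ operations. By~\eqref{eq:groups}, we reach $\mt B_1$
in $O(\C(m,d))$ operations.

Now let $\mu$ be a modulus in group $0$, and $r=\lceil\deg(\mu)/d\rceil$. Write
$\mu=\sum_{c<r}\mu^{(c)}X^{cd}$, where $\deg\mu^{(c)}<d$ for $c<r-1$ and
$\mu^{(r-1)}$ is monic of degree between $1$ and $d$. The matrix
\[
\begin{bmatrix}X^d&-1&&\\&\ddots&\ddots&\\&&X^d&-1\\
\mu^{(0)}&\cdots&\mu^{(r-2)}&\mu^{(r-1)}\end{bmatrix}
\]
is normalized of degree at most $d$. Its rows generate the kernel of the map
$(f_c)_{c<r}\mapsto\sum_cf_cX^{cd}\bmod\mu$. We may therefore replace $\mu$ by this
matrix, and the corresponding column of $\mt F_0$ by its $r$ digits in base $X^d$.
After doing so for the whole group, $\mt F_0$ has at most $m+\sigma/d\le2m$ columns.
One more call to Proposition~\ref{prop:rel} gives $\mt B_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
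Let $d=\lceil\sigma/m\rceil$. Form an expanded instance with one vector
$X^{cd}\cdot\mt e_i$, of shift $s_i+cd$, for each pair $(i,c)$ with
$0\le c\le\lfloor\beta_i/d\rfloor$. List the pairs by increasing $i$, and for equal
$i$ by \emph{decreasing} $c$. There are at most $m+2\sigma/d\le3m$ of them. Reducing
$X^d$ successively modulo $\mu_1,\mu_2,\dots$ costs $O(\M(\sigma))$. Each new vector
then follows from the previous one in $O(\M(\sigma))$ operations.

Let $\phi$ be the $\K[X]$-linear map $\mt u_{i,c}\mapsto X^{cd}\mt u_i$. It preserves
images in $\K^\sigma$. On monomials it is surjective and nondecreasing, and the
smallest preimage of a monomial is the one with the largest $c$. So the standard
monomials of the expanded instance are the smallest preimages of the original
standard monomials. For $b<\delta_i\le\beta_i$, the smallest preimage of $X^b\mt u_i$
is $X^{b\bmod d}\mt u_{i,\lfloor b/d\rfloor}$. The expanded minimal degree is
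therefore
\[
\bar\delta_{i,c}=\min(d,\max(0,\delta_i-cd))\le d .
\]

In particular the expanded module has a basis of degree at most $d$.
Lemma~\ref{lem:moduli} and Proposition~\ref{prop:shift} give its Popov basis
$\bar{\mt P}$ for the expanded shift, and we read off
$\delta_i=\sum_c\bar\delta_{i,c}$. The image under $\phi$ of row
$(i,\lfloor\delta_i/d\rfloor)$ of $\bar{\mt P}$ is an interpolant equal to
$X^{\delta_i}\mt u_i$ plus a combination of standard monomials. It is thus row $i$ of
$\mt P$. The total cost is $O(\C(m,d)+m\M(\sigma))$, which is as claimed because
$md\le4\sigma$.
\end{proof}

\section{Relations of bounded degree and arbitrary shifts}\label{sec:shift}

Here we prove Propositions~\ref{prop:rel} and~\ref{prop:shift}. We work over the
field $\K((X^{-1}))$, to which the degree extends, and write $\lfloor\mt G\rfloor$
for the polynomial part of a matrix $\mt G$. An \emph{isometry} is a matrix which is
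invertible over $\K[[X^{-1}]]$; right multiplication by an isometry preserves the
degree of every vector.

A normalized matrix $\mt M$ with column degrees $\ell$ is equal to $\mt W\mt X^\ell$,
where $\deg(\mt W-\mt I)<0$. This has the following consequences.
\begin{itemize}
\item[(N1)] $\deg\mt M^{-1}\le-\min\ell\le0$.
\item[(N2)] $\deg(\mt v\mt M^{-1})<0$ if and only if $\deg v_j<\ell_j$ for all $j$.
\item[(N3)] If $\lfloor\mt G\rfloor=\mt M$, then $\mt G=\mt M\mt W'$ with
$\deg(\mt W'-\mt I)<0$; in particular $\mt W'$ is an isometry.
\end{itemize}

\begin{definition}
A \emph{triangular basis} is a normalized lower triangular matrix $\mt T$ with
diagonal $X^{\ell_1},\dots,X^{\ell_n}$. Its \emph{profile} is $\ell$ and its
\emph{height} is $\max\ell$. A \emph{reduction} of $\mt T$ is a pair $(\mt U,\lambda)$
such that $\mt U$ is unimodular, $\lambda\in\Z^n$ is nondecreasing, and
$\mt X^{-\lambda}\mt U\mt T$ is an isometry.
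\end{definition}

\begin{proposition}\label{prop:red}
A reduction of an $n\times n$ triangular basis of height at most $h$, with $h\ge1$,
can be computed using $O(\C(n,h))$ operations.
\end{proposition}

This is proved in Section~\ref{sec:red}.

\subsection{Shifts of small amplitude}

\begin{proof}[Proof of Proposition~\ref{prop:rel}]
We first compute an $s$-reduced basis for any $s\in\{0,\dots,2d\}^m$. Let
\[
\mt Z=\mt F\mt M^{-1}-\lfloor\mt F\mt M^{-1}\rfloor,\qquad
\mt G=\begin{bmatrix}X^{4d+1}\mt I&0\\X^{4d+1}\mt Z&\mt X^s\end{bmatrix}.
\]
Then $\lfloor\mt G\rfloor$ is a triangular basis of height $4d+1$. It is found from
$O(d)$ terms of $\mt M^{-1}$, within the claimed cost by Lemma~\ref{lem:mul}. We compute
a reduction $(\mt U,\lambda)$ of it. By (N3), $\mt X^{-\lambda}\mt U\mt G$ is an
isometry.

The $\K[X]$-linear combinations of the rows of $\mt G$ are the vectors
$(X^{4d+1}(\mt q+\mt p\mt Z),\,\mt p\mt X^s)$. Since $(\mt q+\mt p\mt Z)\mt M$ is
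polynomial, a nonzero $\mt q+\mt p\mt Z$ has degree at least $-d$, and the
combination then has degree larger than $3d$. The remaining combinations form the
module $\mathcal N=\{(0,\mt p\mt X^s):\mt p\in\cR(\mt F,\mt M)\}$. Hence the rows of
$\mt U\mt G$ with $\lambda_i\le3d$ lie in $\mathcal N$. They generate it, because
$\mathcal N$ has a basis of degree at most $3d$ and
$\deg(\mt v\mt U\mt G)=\max_i(\deg v_i+\lambda_i)$ for every $\mt v$. The last $m$
columns of the corresponding rows of $\mt U$ thus form an $s$-reduced basis $\mt R$ of
$\cR(\mt F,\mt M)$, with nondecreasing $s$-degrees $t$.

We apply this to the input shift, translated so that $\min s=0$. To find $\delta$ we
proceed as in~\cite{SS11}. Take the $s$-leading matrix of $\mt R$, reverse its
columns, and factor it as a lower triangular matrix $\mt L$, times a permutation
matrix, times an upper triangular matrix. This costs $O(m^\omega)$~\cite{DPS17}.
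Since $t$ is nondecreasing, $\mt X^t\mt L^{-1}\mt X^{-t}$ is unimodular. Its product
by $\mt R$ has $s$-degrees $t$ and distinct pivot indices, which are given by the
permutation. This determines $\delta$ by (F2).

By (F1) we have $\delta_i\le\max t\le2d$. We may thus run the first step again with
the shift $2d-\delta$, and conclude by (F3).
\end{proof}

\subsection{Splitting at a threshold}

\begin{lemma}\label{lem:split}
Let $\cM$ have $s$-minimal degree $\delta$ with entries at most $d$, and let
$\tau\in\Z$. Define $s'_i=\min(\tau+1,\max(s_i,\tau-d))$. Let $\mt P'$ be the
$s'$-Popov basis of $\cM$, with column degrees $\delta'$. Let
$S=\{i:s'_i+\delta'_i\le\tau\}$, and let $T$ be its complement. Then:
\begin{itemize}
\item[(i)] $\deg\mt P'\le2d+1$;
\item[(ii)] $S=\{i:s_i+\delta_i\le\tau\}$;
\item[(iii)] the row module of $\mt P'_{S,S}$ has $s_S$-minimal degree $\delta_S$, and
that of $\mt P'_{T,T}$ has $s_T$-minimal degree $\delta_T$.
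\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\tau=0$. The $s$-Popov basis $\mt P$ has degree at most $d$, so its rows
have $s'$-degree at most $d+1$. By (F1), $s'_i+\delta'_i\le d+1$, which gives (i).

Let $S_0=\{i:s_i+\delta_i\le0\}$. The rows of $\mt P$ indexed by $S_0$ vanish in the
columns $j$ with $s_j\ge1$ and have degree at most $d$. So their $s'$-degrees are at
most $0$. The rows of $\mt P'$ indexed by $S$ vanish in the same columns, and
$s_j\le s'_j$ in all other columns. So their $s$-degrees are at most $0$. By (F1)
these two families of rows generate the same module, and $\#S=\#S_0$.

Suppose that $j\in S\setminus S_0$. Then $s_j\ge1-d$ and $s'_j\le0$, so $s'_j=s_j$.
Since $s\le s'$ wherever row $j$ of $\mt P'$ is nonzero, this row has $s$-pivot index
$j$. But it is a combination of the rows of $\mt P$ indexed by $S_0$, which
contradicts (F2). This proves (ii).

We now know that $\mt P'=\mt U\mt P$ with $\mt U$ unimodular and $\mt U_{S,T}=0$. So
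$\mt U_{S,S}$ and $\mt U_{T,T}$ are unimodular, and
$\mt P'_{S,S}=\mt U_{S,S}\mt P_{S,S}$. As $\mt P_{S,S}$ is in $s_S$-Popov form, the
first half of (iii) follows.

For the second half, consider the Schur complement
\[
\mt H=\mt P_{T,T}-\mt P_{T,S}\mt P_{S,S}^{-1}\mt P_{S,T},
\]
and define $\mt H'$ from $\mt P'$ in the same way. The block triangular shape of
$\mt U$ gives $\mt H'=\mt U_{T,T}\mt H$. By (N2), $\mt P_{T,S}\mt P_{S,S}^{-1}$ has
negative degree. Also $\deg(\mt P_{S,T}\mt X^{s_T})\le0$, since the rows indexed by $S$
have $s$-degree at most $0$. Finally, the inverse of $\mt P_{T,T}\mt X^{s_T}$ has
negative degree, since $s_j+\delta_j\ge1$ on $T$. Therefore
\[
\mt H\mt X^{s_T}=\mt P_{T,T}\mt X^{s_T}\mt W\qquad\text{with }\deg(\mt W-\mt I)<0 .
\]
The same three properties hold for $\mt P'$. For the last one, note that on $T$ we
have $s_j\ge1-d$, hence $s_j+\delta'_j\ge s'_j+\delta'_j\ge1$. So
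$\mt H'\mt X^{s_T}=\mt P'_{T,T}\mt X^{s_T}\mt W'$ with $\deg(\mt W'-\mt I)<0$, and
\[
\mt U_{T,T}^{-1}\mt P'_{T,T}\mt X^{s_T}=\mt P_{T,T}\mt X^{s_T}\,\mt W\mt W'^{-1}.
\]
Thus $\mt U_{T,T}^{-1}\mt P'_{T,T}$ is a basis of the row module of $\mt P'_{T,T}$
whose rows have the same largest monomials, for the shift $s_T$, as those of
$\mt P_{T,T}$. We conclude by (F2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
If $\mt B$ is the given basis, then $\cM=\cR(\mt I,\mt B)$, and $\cM$ has a basis of
degree at most $d$. By Proposition~\ref{prop:rel}, its Popov basis for any shift of
amplitude at most $3d$ costs $O(\C(m,d))$. This covers the matrix $\mt P'$ of
Lemma~\ref{lem:split}. By that lemma, the two diagonal blocks of $\mt P'$ again satisfy
the assumptions of the present proposition, with the same $d$.

We compute $\delta$ recursively. Let $\tau$ be a median of $s$, so that at most $m/2$
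entries of $s$ are smaller than $\tau$ and at most $m/2$ are larger. Split at
$\tau-1$, and split the second block at $\tau+d$. This gives three blocks, possibly
empty, whose indices satisfy respectively
\[
s_i+\delta_i<\tau,\qquad\tau\le s_i+\delta_i\le\tau+d,\qquad s_i+\delta_i>\tau+d .
\]
On the middle block $|s_i-\tau|\le d$, so its minimal degree is found directly. On the
first block $s_i<\tau$, and on the third $s_i>\tau$. These two have size at most $m/2$
and are treated recursively. As $\C(m/2,d)\le\C(m,d)/4$, the total cost is
$O(\C(m,d))$.

Finally, we compute a $(-\delta)$-reduced basis by Proposition~\ref{prop:rel} and apply
(F3).
\end{proof}

\section{Fast reduction of a triangular basis}\label{sec:red}

This section proves Proposition~\ref{prop:red}.

\subsection{Local steps}

\begin{lemma}\label{lem:profile}
Let $(\mt U,\lambda)$ be a reduction of a triangular basis $\mt T$ with profile $\ell$.
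For all $i$:
\begin{itemize}
\item[(i)] $\min\ell\le\lambda_i\le\max\ell$;
\item[(ii)] $\lambda_1+\dots+\lambda_i\le\ell_1+\dots+\ell_i$, with equality for $i=n$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\mt U\mt T=\mt X^\lambda\mt W$. Row $i$ of $\mt U=\mt X^\lambda\mt W\mt T^{-1}$ is
a nonzero polynomial vector, of degree at most $\lambda_i-\min\ell$ by (N1). Column $i$
of $\mt U^{-1}\mt X^\lambda=\mt T\mt W^{-1}$ has degree at least $\lambda_i$ and at most
$\max\ell$. This proves (i).

The only nonzero maximal minor of the first $i$ rows of $\mt T$ is
$X^{\ell_1+\dots+\ell_i}$. By the Cauchy-Binet formula, the maximal minors of the first
$i$ rows of $\mt T\mt W^{-1}=\mt U^{-1}\mt X^\lambda$ have degree at most
$\ell_1+\dots+\ell_i$. One of them is nonzero, and so has degree at least
$\lambda_1+\dots+\lambda_i$. Taking determinants gives the equality for $i=n$.
\end{proof}

Let $\mt T_0$ be the input, of height $h\ge1$. The algorithm maintains a triangular
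basis $\mt T$ of height at most $h$ and a unimodular $\mt U$ such that $\mt U\mt T_0$ is
$\mt T$ times an isometry. By (N1), this forces $\deg\mt U\le h$.

A \emph{step} on an interval $S$ of indices updates $\mt T$ and $\mt U$ as follows. View
$\mt T$ as a $3\times3$ block matrix whose middle block $\mt T_{22}$ is indexed by $S$,
and let $a=\min\ell_S$.
\begin{enumerate}
\item Recursively compute a reduction $(\mt V,\lambda-a)$ of the triangular basis
$\lfloor X^{-a}\mt T_{22}\rfloor$. By (N3), $\mt W=\mt X^{-\lambda}\mt V\mt T_{22}$ is an
isometry.
\item Let $\mt G=\diag(\mt I,\mt V,\mt I)\,\mt T\,\diag(\mt I,\mt W^{-1},\mt I)$. This
matrix is block lower triangular, with diagonal blocks $\mt T_{11}$, $\mt X^\lambda$,
$\mt T_{33}$.
\item For $(i,j)=(2,1),(3,2),(3,1)$ in this order, subtract from block row $i$ of
$\mt G$ the product of $\lfloor\mt G_{ij}\mt G_{jj}^{-1}\rfloor$ by block row $j$.
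\item Replace $\mt T$ by $\lfloor\mt G\rfloor$, and apply the row operations of items 2
and 3 to $\mt U$.
\end{enumerate}
A step on an empty interval does nothing.

\begin{lemma}\label{lem:step}
A step preserves the invariant and replaces $\ell_S$ by $\lambda$. It makes one
recursive call, of dimension $\#S$ and height $\max\ell_S-\min\ell_S$, and uses
$O(n^\omega h+n^2\M(h))$ further operations.
\end{lemma}

\begin{proof}
After item 3, each $\mt G_{ij}\mt G_{jj}^{-1}$ with $i>j$ has negative degree. By (N2),
$\lfloor\mt G\rfloor$ is a triangular basis. Its height is at most $h$ by
Lemma~\ref{lem:profile}(i), and by (N3) it differs from $\mt G$ by an isometry on the
right.

We have $\deg\mt V\le h$, so by (N1) all matrices involved have degree $O(h)$. The only
block of $\mt G$ which may not be polynomial is $\mt G_{32}$. Since $\lambda\ge0$, only
its polynomial part affects the result. So $O(h)$ terms of $\mt W^{-1}$ and
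$\mt T_{11}^{-1}$ are enough. A bounded number of inversions and products at this
precision have the stated cost by Lemma~\ref{lem:mul}.
\end{proof}

\subsection{The algorithm}

Let $L=2^{16}$. An index $i$ is \emph{low} if $\ell_i<7h/16$ and \emph{high} if
$\ell_i>9h/16$, where $\ell$ is the current profile and $h$ is the height of the input.
The profile is \emph{separated} if no high index precedes a low one.

\begin{algorithm}[\textsc{Reduce}]\label{alg:red}\mbox{}\\
\emph{Input:} an $n\times n$ triangular basis $\mt T$ with profile $\ell$ and height
$h$.\quad\emph{Output:} a reduction of $\mt T$.
\begin{enumerate}
\item Let $\mt U=\mt I$. If $\ell$ is nondecreasing, return $(\mt U,\ell)$.
\item If $n<L$, return a reduction computed by the change of shift of
\cite[Section~5]{JNSV17}.
\item Cut $\{1,\dots,n\}$ into consecutive intervals $B_1,\dots,B_L$ of sizes
$\lfloor n/L\rfloor$ or $\lceil n/L\rceil$. While the profile is not separated, do a
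\emph{round}: a step on $B_j\cup B_{j+1}$ for $j=1,\dots,L-1$, and then for
$j=L-1,\dots,1$.
\item Let $p$ be the last low index, or $0$ if there is none. Do a step on
$\{1,\dots,p\}$, a step on $\{p+1,\dots,n\}$, and a step on the indices which are then
neither low nor high.
\item Return $(\mt U,\ell)$.
\end{enumerate}
\end{algorithm}

In line 2 we use \cite[Proposition~5.2]{JNSV17}. It takes shifts $s,t\ge0$ and a
nonsingular $s$-reduced matrix with $s$-degrees $e$, and returns an $(s+t)$-reduced form
with its unimodular transformation. In bounded dimension $n$ the cost is
$O(\M(\xi)\lg\xi)$, for any $\xi\ge\max(n,|e|+|t|)$. Our matrix $\mt T$ is
$(h-\ell)$-reduced with all shifted degrees equal to $h$. Taking $t=\ell$ and $\xi=2nh$,
and sorting the resulting rows, we get a reduction in $O(\M(h)\lg h)$ operations.

To measure progress, let
\[
\pi_i=\ell_1+\dots+\ell_i,\qquad\Pi=\pi_1+\dots+\pi_n\in[0,n^2h].
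\]
By Lemma~\ref{lem:profile}(ii), no $\pi_i$ ever increases. Moreover, the decrease of
$\Pi$ in a step equals the decrease of the corresponding quantity in the recursive call,
from its input profile to its output.

\begin{lemma}\label{lem:round}
There is an absolute constant $\gamma>0$ such that each round either ends with a
separated profile or decreases $\Pi$ by at least $\gamma n^2h$.
\end{lemma}

\begin{proof}
First, steps preserve separation. Suppose that after a step on $S$, a high index $i$
precedes a low index $j$. They are not both in $S$, where the profile is now sorted. If
$i\in S$, then $j$ lies after $S$, and $S$ contained a high index before the step by
Lemma~\ref{lem:profile}(i). The case $j\in S$ is symmetric. In every case the profile was
not separated before the step.

Let $x=nh/(64L^2)$, and let $y_i\ge0$ be the decrease of $\pi_i$ over the round, with
$y_0=0$. Since the profile stays in $[0,h]$, we have $|y_i-y_{i-1}|\le h$. If some $y_i$
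exceeds $x$, the decrease of $\Pi$ is therefore at least
\[
\sum_{j\ge0}\max(0,x-jh)\ge\frac{x^2}{2h}=\gamma n^2h,
\qquad\text{where }\gamma=\frac{1}{2(64L^2)^2}.
\]

Assume now that $y_i\le x$ for all $i$; we show that the round separates the profile. Let
$a_j$ be the mean of the profile on $B_j$ at the start of the round. Each block has at
least $n/(2L)$ elements, so during the round its mean stays within
$\theta=2Lx/n=h/(32L)$ of $a_j$. Just after a step on $B_j\cup B_{j+1}$, every value on
$B_j$ is at most every value on $B_{j+1}$. Hence $a_j\le a_{j+1}+2\theta$.

Let $c$ be the largest index with $a_c\le h/2$, or $0$ if there is none. Throughout the
round, the mean on $B_j$ is at most $h/2+2L\theta=9h/16$ if $j\le c$, and at least
$h/2-\theta\ge7h/16$ if $j>c$. So for $j<c$, the forward step on $B_j\cup B_{j+1}$ leaves
no high index in $B_j$; this block is next modified by the backward step on
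$B_j\cup B_{j+1}$. For $j>c$, the backward step on $B_j\cup B_{j+1}$ leaves no low index
in $B_{j+1}$; this block is not modified again in the round.

Let $c'=\min(L-1,\max(1,c))$. Just after the backward step on $B_{c'}\cup B_{c'+1}$, the
profile is sorted on this interval, with no high index before it and no low index after
it. It is thus separated, and remains so.
\end{proof}

\subsection{Correctness and cost}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
By Lemma~\ref{lem:round}, a call performs at most $1+1/\gamma$ rounds. The recursive calls
in a round have dimension at most $2\lceil n/L\rceil\le4n/L$ and height at most $h$.

In line 4, the interval $\{1,\dots,p\}$ has no high index and $\{p+1,\dots,n\}$ has no low
one. The first two calls thus have height at most $9h/16$. After them, by
Lemma~\ref{lem:profile}(i), the low indices form a sorted prefix and the high indices a
sorted suffix. The other indices form an interval, the third call has height at most
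$h/8$, and the final profile is nondecreasing. For a nondecreasing profile we have
$\deg(\mt X^{-\ell}\mt T-\mt I)<0$, so $(\mt U,\ell)$ is a reduction. Termination and
correctness follow by induction on $n+h$.

For the cost, let $H\ge1$ bound the height of the initial input, let $\nu=\M(H)/H$, and
define
\[
f(n)=n^\omega+\nu n^2+\nu\lg(H)\,n^{3/2}.
\]
A call makes a bounded number of steps. By Lemma~\ref{lem:step} and the bound for line 2,
there is a constant $A$ such that a call of dimension $n$ and height $h$ uses at most
$Af(n)h$ operations outside its recursive calls. (A call of height $0$ uses none.) We say
that $f(n)h$ is the \emph{weight} of the call.

The function $f(n)/n^{3/2}$ is nondecreasing. So the calls in one round have total weight
at most
\[
2L\,(4/L)^{3/2}f(n)h=f(n)h/16 .
\]
Since $f(p)+f(n-p)\le f(n)$, the calls in line 4 have total weight at most
$(9/16+1/8)f(n)h$. Now let
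\[
g(n)=B\big(n^{\omega-2}+\nu\log_2n+\nu\lg(H)(1-n^{-1/2})\big).
\]
This function is positive and increasing for $n\ge1$. As $\omega>2$, we can choose the
constant $B$ so that
\begin{equation}\label{eq:g}
g(n)-g(n/2)\ge\frac{A}{4\gamma}\cdot\frac{f(n)}{n^2}\qquad\text{for }n\ge2 .
\end{equation}

We prove by induction that a call which decreases $\Pi$ by $\Delta$ costs at most
\begin{equation}\label{eq:amort}
4Af(n)h+g(n)\Delta .
\end{equation}
This is clear if it returns in line 1 or 2. Otherwise, consider a round which is not the
last one. It decreases $\Pi$ by some $\Delta'\ge\gamma n^2h$, and its calls have dimension
at most $n/2$. By induction and~\eqref{eq:g}, these calls cost at most
\[
\tfrac{A}{4}f(n)h+g(n/2)\Delta'\le g(n)\Delta' .
\]
The calls in the last round and in line 4 have total weight at most $\frac34f(n)h$. If they
decrease $\Pi$ by $\Delta''$, they cost at most $3Af(n)h+g(n)\Delta''$. Adding these
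contributions and the local cost $Af(n)h$ proves~\eqref{eq:amort}.

For the initial call, $h\le H$ and $\Delta\le n^2H$, so~\eqref{eq:amort} is in
$O(\C(n,H))$.
\end{proof}

\section{Rectangular products and a matching lower bound}\label{sec:rect}

In this section we prove Theorem~\ref{thm:rect}. We use two standard properties of the
exponent $\omega(a,b,b)$ for multiplying matrices of sizes $N^a\times N^b$ and
$N^b\times N^b$. It is convex in $(a,b)$, and it is unchanged if tensor rank is used in
place of the number of operations~\cite{LR83,BCS97}.

\subsection{The upper bound}

Put $\rho=\kappa^{\omega_a-1+\epsilon}$. Since $\omega_a\ge a+1$, we have $m\in O(\rho)$.
Convexity and $\omega(a,0,0)=a$ give, for $0\le b\le1$,
\[
\omega(a,b,b)\le(1-b)a+b\,\omega_a\le\omega_a-1+b .
\]
Apply this to finitely many values of $b$, including $1$, with gaps at most $\epsilon/2$.
It follows that an $m\times r$ matrix and an $r\times r$ matrix are multiplied in
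$O(r\rho)$ operations, uniformly for $1\le r\le\kappa$. By Lemma~\ref{lem:mul}, for
$d\in O(\sigma)$,
\begin{equation}\label{eq:rectmul}
\text{a product of sizes $m\times O(r)$ and $O(r)\times O(r)$ in degree $d$ costs }
\sO(dr\rho).
\end{equation}
We also choose $\omega\le\omega_1+\epsilon$, so that $r^{\omega-1}\le\rho$.

In the next two lemmas, $\mt J$ is a Jordan matrix of any size $\sigma$, the integer $r$
satisfies $1\le r\le\min(\kappa,\sigma)$, and $d=\lceil\sigma/r\rceil$. Let $\mt B$ have
$r$ columns, with degrees bounded by nonnegative integers of sum at most $\sigma$. Writing
its columns in base $X^d$ gives its \emph{expansion} $\mt B=\bar{\mt B}\mt D$. Here
$\deg\bar{\mt B}<d$, and $\mt D$ has at most $2r$ rows, each of the form $X^{cd}\mt u_i$.

\begin{lemma}[Residual]\label{lem:resid}
For such a matrix $\mt B$ with at most $m$ rows, and for $\mt Z\in\K^{r\times\sigma}$, one
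can compute $\mt B\cdot\mt Z$ using $\sO(\sigma\rho)$ operations.
\end{lemma}

\begin{proof}
We have $\mt B\cdot\mt Z=\bar{\mt B}\cdot(\mt D\cdot\mt Z)$. Compute the modular form
$\mt F$ of $\mt D\cdot\mt Z$ in $\sO(r\sigma)$ operations, as in the proof of
Proposition~\ref{prop:bounds}. Cut the moduli into groups of $r$, and let
$d_b=\deg\mu_{br+1}$. As in~\eqref{eq:groups}, $d_1+d_2+\dots\le d$.

For group $0$, we multiply $\bar{\mt B}$ by the expansion of the corresponding columns of
$\mt F$. For $b=1,2,\dots$, we reduce $\bar{\mt B}$ modulo $\mu_{br+1}$, starting from the
previous remainder, and multiply it by the columns of group $b$, in degree less than $d_b$.
By~\eqref{eq:rectmul}, the products cost $\sO(dr\rho)$ in total. The reductions of
$\bar{\mt B}$, those of the results modulo the $\mu_j$, and the conversion back from
modular form cost $\sO(m\sigma)$.
\end{proof}

Let $\mt J^{(1)}$ and $\mt J^{(2)}$ be the diagonal blocks of $\mt J$ of sizes
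$\lceil\sigma/2\rceil$ and $\lfloor\sigma/2\rfloor$. Their standard representations
require no field operation. Let $\mt P^{(1)}$ be the $s$-Popov basis for $\mt J^{(1)}$ and
the first columns of $\mt E$, with minimal degree $\delta^{(1)}$. Let $\mt P^{(2)}$ be the
$(s+\delta^{(1)})$-Popov basis for $\mt J^{(2)}$ and the last columns of
$\mt P^{(1)}\cdot\mt E$, with minimal degree $\delta^{(2)}$. It is shown in
\cite[Sections~2 and~3]{JNSV16} that $\mt P^{(2)}\mt P^{(1)}$ is a basis of the
interpolants for $(\mt E,\mt J)$, and that
\begin{equation}\label{eq:add}
\delta=\delta^{(1)}+\delta^{(2)} .
\end{equation}

\begin{lemma}[Recombination]\label{lem:merge}
Suppose that the support $\Gamma$ of $\delta$ has size $r$. Given $\mt P^{(1)}$,
$\mt P^{(2)}$ and $\mt P^{(1)}\cdot\mt E$, the $s$-Popov basis $\mt P$ can be computed
using $\sO(\sigma\rho)$ operations.
\end{lemma}

\begin{proof}
Displaying the indices of $\Gamma$ first, we have by~\eqref{eq:add}
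\[
\mt P^{(j)}=\begin{bmatrix}\mt A_j&0\\\mt B_j&\mt I\end{bmatrix},\qquad
\mt P=\begin{bmatrix}\mt A&0\\\mt B&\mt I\end{bmatrix}.
\]
By Lemma~\ref{lem:restr}(ii), $\mt A$ is the Popov basis for the rows $\mt E_\Gamma$. The
rows of $[\,\mt B_2\mt A_1+\mt B_1\mid\mt I\,]$ are interpolants. So $\mt B$ is the unique
matrix with column degrees less than $\delta_\Gamma$ which is congruent to
$\mt B_2\mt A_1+\mt B_1$ modulo the rows of $\mt A$.

Let $\mt B_2=\bar{\mt B}_2\mt D$ be the expansion of $\mt B_2$. The matrix
$\mt A_1\cdot\mt E_\Gamma$ is part of $\mt P^{(1)}\cdot\mt E$, so
$\mt Z=\mt D\cdot(\mt A_1\cdot\mt E_\Gamma)$ costs $\sO(r\sigma)$. Append the rows of
$\mt Z$ to $\mt E_\Gamma$, giving them the shift $\max s_\Gamma+\sigma$. This instance has
at most $3r$ vectors, and Lemma~\ref{lem:rec} solves it in $\sO(r^{\omega-1}\sigma)$
operations. Each row of $\mt Z$ lies in the module generated by $\mt E_\Gamma$, hence in
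the span of the images of smaller monomials. By Lemma~\ref{lem:restr}(ii) the resulting
basis has the form
\[
\begin{bmatrix}\mt A&0\\-\mt C&\mt I\end{bmatrix},
\]
where $\mt C$ has column degrees less than $\delta_\Gamma$ and is congruent to
$\mt D\mt A_1$ modulo the rows of $\mt A$.

Let $\mt Q=\lfloor\bar{\mt B}_2\mt C\mt A^{-1}\rfloor$. By (N2),
$\bar{\mt B}_2\mt C-\mt Q\mt A$ has column degrees less than $\delta_\Gamma$, and so does
$\mt B_1$. Hence
\[
\mt B=\mt B_1+\bar{\mt B}_2\mt C-\mt Q\mt A .
\]
The matrix
$\mt C\mt A^{-1}=(\mt C\mt X^{-\delta_\Gamma})(\mt A\mt X^{-\delta_\Gamma})^{-1}$ has
negative degree. Its first $d$ terms determine $\mt Q$, and $\deg\mt Q<d$. After expanding
$\mt C$ and $\mt A$, all remaining products are covered by~\eqref{eq:rectmul}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}(i)]
We compute $\mt P^{(1)}$ and $\mt P^{(2)}$ recursively. The residual
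$\mt P^{(1)}\cdot\mt E$ is obtained by applying Lemma~\ref{lem:resid} to the nontrivial
columns of $\mt P^{(1)}$, and adding the rows of $\mt E$ which correspond to the other
columns. We then apply Lemma~\ref{lem:merge}. Either step is skipped when the relevant
support is empty, as the basis is then the identity.

The recursion stops at $\sigma=1$, with $\mt J=(x)$. If $\mt E=0$, then $\mt P=\mt I$.
Otherwise, let $i$ minimize $(s_i,i)$ subject to $\mt e_i\ne0$. The rows of $\mt P$ are
$(X-x)\mt u_i$ and the $\mt u_j-(\mt e_j/\mt e_i)\mt u_i$ for $j\ne i$, found in $O(m)$
operations.

By~\eqref{eq:add}, every support met in the recursion is contained in the final one, and
so has size at most $\kappa$. Each of the $O(\lg\sigma)$ levels therefore costs
$\sO(\sigma\rho)$.
\end{proof}

\subsection{The lower bound}

We encode many independent matrix products in one instance. A reduction in the same spirit,
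from square polynomial matrix products to approximant bases, is given in
\cite[Section~2.4]{JNV20}.

\begin{proof}[Proof of Theorem~\ref{thm:rect}(ii)]
Let $n=\lfloor\kappa/3\rfloor\ge2$, $r=m-2n$ and $d=\lfloor\sigma/(2n)\rfloor\ge1$. Then
$r\ge\kappa^a/3\ge n^a$. Choose distinct $x_1,\dots,x_d\in\K$, and let
$\mu=\prod_i(X-x_i)$. For $\mt A_i\in\K^{r\times n}$ and $\mt B_i\in\K^{n\times n}$, let
$\mt E$ have the column blocks
\[
\begin{bmatrix}\mt I_n&0\\-\mt B_i&\mt I_n\\0&-\mt A_i\end{bmatrix},\qquad1\le i\le d,
\]
and let $\mt J$ be diagonal, with the value $x_i$ on block $i$. We reach exactly $\sigma$
columns by adding zero columns with eigenvalue $x_1$. Let $s$ consist of $2n$ zeros
followed by $r$ entries equal to $d$.

A vector $(\mt p_1,\mt p_2,\mt p_3)$ is an interpolant if and only if
$\mt p_2(x_i)=\mt p_3(x_i)\mt A_i$ and $\mt p_1(x_i)=\mt p_2(x_i)\mt B_i$ for all $i$. Let
$\mt A$ and $\mt C$ be the matrices of degree less than $d$ with $\mt A(x_i)=\mt A_i$ and
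$\mt C(x_i)=\mt A_i\mt B_i$. Then
\[
\begin{bmatrix}\mu\mt I_n&0&0\\0&\mu\mt I_n&0\\\mt C&\mt A&\mt I_r\end{bmatrix}
\]
is a basis of the interpolants and is in $s$-Popov form. So $k=2n\le\kappa$, and the
entries of all the products $\mt A_i\mt B_i$ are fixed linear combinations of output
coefficients.

Suppose that a tree solves these instances with at most $c$ multiplications and divisions.
As $\K$ is infinite, one of its paths is followed by a Zariski-dense set of inputs. This
path computes the $d$ products as rational functions of the input. By Strassen's
elimination of divisions \cite{Str73}, \cite[Chapters~7 and~14]{BCS97}, the direct sum of
$d$ copies of the matrix product tensor $T=\langle r,n,n\rangle$ has rank at most $2c$.

We finish with Sch\"onhage's argument~\cite{Sch81}. Let $q=\lceil2c/d\rceil$. Applying the
bilinear algorithm to block matrices reduces $d$ copies of $T^{\otimes t}$ to at most $qd$
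copies of $T^{\otimes(t-1)}$. By induction, $T^{\otimes t}=\langle r^t,n^t,n^t\rangle$ has
rank at most $dq^t$. Since $r\ge n^a$, letting $t$ grow gives $n^{\omega_a}\le q$. Therefore
$c\ge d(n^{\omega_a}-1)/2$, which is in $\Omega(\sigma\kappa^{\omega_a-1})$.
\end{proof}

\appendix
\section{The cost of polynomial matrix multiplication}\label{app}

The following bound combines known techniques. We include a proof because we need it over
small fields too.

\begin{lemma}\label{lem:mul}
Suppose that matrices over $\K$ of sizes $n_1\times n_2$ and $n_2\times n_3$ can be
multiplied in $R$ operations, and let $N=n_1n_2+n_2n_3+n_1n_3$. Polynomial matrices of these
sizes and of degree at most $d$, with $d\ge1$, can be multiplied in $O(dR+N\M(d))$
operations, given constants which depend only on $d$ and the characteristic. In particular,
$n\times n$ power series matrices can be multiplied, or inverted when invertible, to
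precision $d$ in $O(n^\omega d+n^2\M(d))$ operations.
\end{lemma}

\begin{proof}
Evaluation and interpolation at $t$ distinct points in geometric progression take $O(1)$
polynomial products in degree $O(t)$, and $O(t)$ further operations~\cite{BS05}. In
characteristic $0$ we use the points $1,2,\dots,2^{2d}$.

In characteristic $p$, let $b=\lceil\log_2(2d+2)\rceil$, and let
$\mathbb F=\mathbb F_p[Y]/(\varphi)$ be the field with $p^{2b}$ elements. Multiplication in
$\mathbb F$ has a bilinear algorithm over $\mathbb F_p$ of length $O(b)$
\cite{CC88,STV92}. The given constants describe $\varphi$, this algorithm, a generator $g$
of $\mathbb F^\times$, and the elements of $\mathbb F$ which~\cite{BS05} derives from $g$.

Let $t=\lceil(d+1)/b\rceil$, so that $tb\in O(d)$, and let
$\mathbb A=\K[Y]/(\varphi)$. Write each entry as $\sum_{i<t}f_i(X)X^{bi}$ with
$\deg f_i<b$, and map it to $\sum_if_i(Y)Z^i\in\mathbb A[Z]$. Products of two digits have
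degree less than $\deg\varphi$, so the product over $\mathbb A[Z]$ determines the product we
want.

Evaluate at $1,g,\dots,g^{2t-2}$, multiply, and interpolate. This is valid over the
$\mathbb F$-algebra $\mathbb A$, since only nonzero elements of $\mathbb F$ are inverted.
With Kronecker substitution, evaluation and interpolation cost $O(\M(d))$ per entry. By the
bilinear algorithm, each of the $2t-1$ matrix products over $\mathbb A$ costs
$O(bR+b^2N)$ operations in $\K$. The bound follows, as $db\in O(\M(d))$. Inversion is done
by Newton iteration.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BL94} B.~Beckermann and G.~Labahn. A uniform approach for the fast computation of
matrix-type Pad\'e approximants. \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 804--823.
\bibitem{BL00} B.~Beckermann and G.~Labahn. Fraction-free computation of matrix rational
interpolants and matrix GCDs. \emph{SIAM J. Matrix Anal. Appl.} 22 (2000), 114--144.
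\bibitem{BS05} A.~Bostan and \'E.~Schost. Polynomial evaluation and interpolation on special
sets of points. \emph{J. Complexity} 21 (2005), 420--446.
\bibitem{BCS97} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi. \emph{Algebraic Complexity
Theory}. Springer, 1997.
\bibitem{CK91} D.~G.~Cantor and E.~Kaltofen. On fast multiplication of polynomials over
arbitrary algebras. \emph{Acta Inform.} 28 (1991), 693--701.
\bibitem{CC88} D.~V.~Chudnovsky and G.~V.~Chudnovsky. Algebraic complexities and algebraic
curves over finite fields. \emph{J. Complexity} 4 (1988), 285--316.
\bibitem{DPS17} J.-G.~Dumas, C.~Pernet and Z.~Sultan. Fast computation of the rank profile
matrix and the generalized Bruhat decomposition. \emph{J. Symbolic Comput.} 83 (2017),
187--210.
\bibitem{GJV03} P.~Giorgi, C.-P.~Jeannerod and G.~Villard. On the complexity of polynomial
matrix computations. \emph{ISSAC 2003}, 135--142.
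\bibitem{JNSV16} C.-P.~Jeannerod, V.~Neiger, \'E.~Schost and G.~Villard. Fast computation of
minimal interpolation bases in Popov form for arbitrary shifts. \emph{ISSAC 2016}, 295--302.
arXiv:1602.00651.
\bibitem{JNSV17} C.-P.~Jeannerod, V.~Neiger, \'E.~Schost and G.~Villard. Computing minimal
interpolation bases. \emph{J. Symbolic Comput.} 83 (2017), 272--314. arXiv:1512.03503.
\bibitem{JNV20} C.-P.~Jeannerod, V.~Neiger and G.~Villard. Fast computation of approximant
bases in canonical form. \emph{J. Symbolic Comput.} 98 (2020), 192--224. arXiv:1801.04553.
\bibitem{JPS13} C.-P.~Jeannerod, C.~Pernet and A.~Storjohann. Rank-profile revealing Gaussian
elimination and the CUP matrix decomposition. \emph{J. Symbolic Comput.} 56 (2013), 46--68.
\bibitem{Kai80} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{KN26} S.~Khichane and V.~Neiger. Matrices with displacement structure: a
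deterministic approach for linear systems and nullspace bases. arXiv:2603.02425, 2026.
\bibitem{KEF21} P.~Kirchner, T.~Espitau and P.-A.~Fouque. Towards faster polynomial-time
lattice reduction. \emph{CRYPTO 2021}.
\bibitem{LLL82} A.~K.~Lenstra, H.~W.~Lenstra and L.~Lov\'asz. Factoring polynomials with
rational coefficients. \emph{Math. Ann.} 261 (1982), 515--534.
\bibitem{LR83} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix
multiplication. \emph{Theoret. Comput. Sci.} 23 (1983), 171--185.
\bibitem{Nei16} V.~Neiger. Fast computation of shifted Popov forms of polynomial matrices via
systems of modular polynomial equations. \emph{ISSAC 2016}. arXiv:1602.00710.
\bibitem{NPV24} V.~Neiger, C.~Pernet and G.~Villard. Computing Krylov iterates in the time of
matrix multiplication. \emph{ISSAC 2024}. arXiv:2402.07345.
\bibitem{NV17} V.~Neiger and T.~X.~Vu. Computing canonical bases of modules of univariate
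relations. \emph{ISSAC 2017}. arXiv:1705.10649.
\bibitem{NS16} A.~Neumaier and D.~Stehl\'e. Faster LLL-type reduction of lattice bases.
\emph{ISSAC 2016}.
\bibitem{RH23} K.~Ryan and N.~Heninger. Fast practical lattice reduction through iterated
compression. \emph{CRYPTO 2023}.
\bibitem{SS11} S.~Sarkar and A.~Storjohann. Normalization of row reduced matrices.
\emph{ISSAC 2011}.
\bibitem{Sch81} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J.
Comput.} 10 (1981), 434--455.
\bibitem{STV92} I.~E.~Shparlinski, M.~A.~Tsfasman and S.~G.~Vladut. Curves with many points
and multiplication in finite fields. In \emph{Coding Theory and Algebraic Geometry}, Lecture
Notes in Math. 1518, Springer, 1992, 145--169.
\bibitem{Sto06} A.~Storjohann. Notes on computing minimal approximant bases. In
\emph{Challenges in Symbolic Computation Software}, Dagstuhl Seminar Proceedings, 2006.
\bibitem{Str73} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264
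(1973), 184--202.
\bibitem{VBB92} M.~Van~Barel and A.~Bultheel. A general module theoretic framework for vector
M-Pad\'e and matrix rational interpolation. \emph{Numer. Algorithms} 3 (1992), 451--462.
\bibitem{ZL12} W.~Zhou and G.~Labahn. Efficient algorithms for order basis computation.
\emph{J. Symbolic Comput.} 47 (2012), 793--819.
\end{thebibliography}

\end{document}
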